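\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Multi-Server Private Linear Computation with Individual Privacy: A General Converse, Sharp Asymptotics, and the Two-Server Capacity When $D$ Divides $2K$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies Individually-Private Linear Computation from $N\ge2$ non-colluding servers that replicate $K$ messages. A user computes a linear combination of $D<K$ messages, and no server may learn anything about whether any given message is involved. Esmati and Heidarzadeh stated that the capacity is $(1+1/N+\dots+1/N^{\lceil K/D\rceil-1})^{-1}$ when $R=K\bmod D$ is zero or divides $D$. We show that, in this range and for every $N$, the formula is correct if and only if $R=0$ or $K<2D$. In the remaining cases the capacity is strictly larger. We prove a new upper bound on the rate, given by a truncated binomial series in $K/D$, which holds for all parameters and for arbitrary, possibly nonlinear, protocols. This bound is the capacity for two servers whenever $D$ divides $2K$. For every fixed $N$, with the field size and message length unrestricted, we show that the capacity equals $(1-1/N)\bigl(1+(1+o(1))N^{-K/D}\bigr)$ as $K/D\to\infty$, uniformly in $D$ and without any divisibility assumption. The converse resamples the protocol along a random tree. The schemes extend a randomized retrieval scheme of Wang, Heidarzadeh, and Sprintson.
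\end{abstract}

\section{Introduction}
We study the multi-server \emph{Individually-Private Linear Computation (IPLC)} problem. Each of $N$ servers holds the same $K$ independent messages, and a user needs one linear combination of $D$ of them. After seeing its query, a server must still assign probability $D/K$ to each message being part of the combination. It may learn about correlations between these events, so the requirement is weaker than \emph{joint privacy}, which hides the set of $D$ indices as a whole. The capacity is the best possible ratio of the size of the result to the size of the download.

Single-server versions of the problem appear in \cite{HS,EHS}. The multi-server problem was introduced by Esmati and Heidarzadeh \cite{EH}, who also determined the capacity under joint privacy (see also \cite{KS}). For individual privacy, \cite[Theorem~2]{EH} states that the capacity is
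\begin{equation}\label{eq:old}
\left(1+\frac1N+\dots+\frac1{N^{\lceil K/D\rceil-1}}\right)^{-1}
\end{equation}
if $R=0$ or $R\mid D$, where $R=K\bmod D$. Their scheme applies the private computation scheme of Sun and Jafar \cite{SJPC} to $\lceil K/D\rceil$ coded messages.

IPLC is closely tied to Private Information Retrieval with Side Information (PIR-SI) \cite{Kadhe}. The converse in \cite{EH} turns an IPLC protocol into a PIR-SI protocol and then invokes a bound of Li and Gastpar \cite{LG}. Wang, Heidarzadeh, and Sprintson \cite{WHS} later gave a PIR-SI scheme that violates this bound; see \cite{HB} for a recent account. Their result removes the support for the converse in \cite{EH}, but it does not decide whether \eqref{eq:old} is correct. The reduction goes in only one direction, and their scheme protects one index where IPLC must protect $D$.

\subsection{Main Contributions}
First, we prove an upper bound on the capacity for all $N\ge2$ and $K>D$ (Theorem~\ref{thm:conv}). When $D\nmid K$, it is strictly below the PIR-SI rate achieved in \cite{WHS}. It therefore cannot be obtained from the reduction in \cite{EH}, whatever converse for PIR-SI is used.

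Second, we show that the bound is the two-server capacity whenever $D\mid2K$ (Theorem~\ref{thm:two}). This settles the case $N=D=2$ for every $K$. For $(N,K,D)=(2,5,2)$, the parameters of \cite[Example~2]{EH}, the capacity is $3/5$ and not $4/7$.

Third, for every $N$ we beat \eqref{eq:old} whenever $K>2D$, $R\neq0$, and $R\mid D$. For fixed $N$ and $K/D\to\infty$, we also find the exact asymptotics of the amount by which the capacity exceeds $1-1/N$ (Theorem~\ref{thm:many} and Remark~\ref{rem:asym}). The latter result uses large fields and covers all residues $R$, including those left open in \cite{EH}. The exact capacity for general $(N,K,D)$ remains open. The joint-privacy theorem of \cite{EH} is not affected by our results.

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, and $P+i$ for $P\cup\{i\}$. For real $x$ and an integer $k\ge0$, we let $\binom xk=x(x-1)\cdots(x-k+1)/k!$, and we set $\binom{x}{-1}=0$. The weight of a vector is the size of its support.

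\section{Problem Setup}
\subsection{Models and Assumptions}
We use the model of \cite{EH}. Let $N\ge2$ and $K>D\ge1$; for $K=D$ the capacity is trivially $1$. The messages $X_1,\dots,X_K$ are independent and uniform on $\F_q^T$, and $B=T\log_2q$. Each of $N$ non-colluding servers stores all of them. The \emph{demand} is $Z=\sum_{i\in W}v_iX_i$. Its \emph{support} $W$ is a uniform $D$-subset of $[K]$, and its coefficient vector $V$ is uniform on $(\F_q^\times)^D$. The variables $W$, $V$, and $X_{[K]}$ are independent. Equivalently, $Z=\sum_iu_iX_i$ for a uniform vector $u\in\F_q^K$ of weight $D$.

\subsection{Privacy and Recoverability Conditions}
From $(W,V)$ and private randomness that is independent of the messages, the user forms discrete queries $Q_1,\dots,Q_N$. Server $n$ receives $Q_n$ and returns an answer $A_n$ that is a function of $Q_n$ and the messages. \emph{Individual privacy} requires
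\begin{equation}\label{eq:priv}
\Pr(i\in W\mid Q_n)=D/K\qquad\text{for all } i\in[K],\ n\in[N].
\end{equation}
\emph{Recoverability} requires $H(Z\mid A_{[N]},Q_{[N]},W,V)=0$.

\subsection{Problem Statement}
An IPLC protocol is a choice of queries and answers satisfying both conditions. Its \emph{rate} is $B/H(A_{[N]})$, and the \emph{capacity} $C$ is the supremum of the rate over all protocols, all $q$, and all $T$. Our converse bounds the smaller quantity $H(A_{[N]}\mid Q_{[N]},W,V)$, and our schemes are analyzed by counting downloaded symbols. Hence the results also hold if the cost is measured by $\sum_nH(A_n\mid Q_n)$, as in \cite{WHS}.

\section{Main Results}
Sun and Jafar \cite{SJPC} showed that any member of a finite list of linear combinations of $J$ independent messages can be retrieved at rate $(1+1/N+\dots+1/N^{J-1})^{-1}$, with its position in the list hidden from each server. In particular $1-1/N<C\le1$, so there is a unique $\Phi\ge1$ with
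\begin{equation}\label{eq:Phi}
C=\left(1+\frac{1-1/\Phi}{N-1}\right)^{-1}.
\end{equation}
We state our results in terms of $\Phi$. A smaller $\Phi$ means a larger capacity, and \eqref{eq:old} says that $\Phi=N^{\lceil K/D\rceil-1}$.

Let $\kappa=K/D$, $g=\lfloor\kappa\rfloor$, $R=K-gD$, and $\rho=R/D$. Define
\[
a_k=\binom{\kappa-1}{k}(N-1)^k,\qquad \Phi_0=\sum_{k=0}^{g-1}a_k,\qquad \Delta=\frac{(N-1)a_{g-1}}{\kappa-1},
\]
and
\begin{equation}\label{eq:star}
\Phi^*=N\sum_{k=0}^{\lceil\kappa\rceil-2}\binom{\kappa-2}{k}(N-1)^k=\Phi_0+\rho\Delta .
\end{equation}
If $R=0$, both expressions in \eqref{eq:star} equal $N^{\kappa-1}$. Otherwise they agree by Pascal's rule and the identity $\binom{\kappa-2}{g-1}=\frac{\rho}{\kappa-1}\binom{\kappa-1}{g-1}$.

\begin{theorem}\label{thm:conv}
For the IPLC setting with $N\ge2$ and $K>D$, we have $\Phi\ge\Phi^*$.
\end{theorem}

The proof, in Section~\ref{sec:conv}, repeatedly fixes one server's query and resamples the rest of the protocol. This produces a random tree of protocol runs, along which we telescope conditional entropies. The supports of different runs may overlap arbitrarily. We enlarge their unions to sets of prescribed sizes, so that \eqref{eq:priv} alone determines the weight of each level of the tree.

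\begin{remark}
For $R\ne0$, the PIR-SI scheme of \cite[Theorem~1]{WHS} with $D-1$ side information messages has rate \eqref{eq:Phi} with $\Phi$ replaced by $\Phi_0+a_g$. Since $a_g=\rho\Delta(\kappa-1)/g<\rho\Delta$, Theorem~\ref{thm:conv} shows that IPLC has strictly smaller capacity than PIR-SI whenever $D\nmid K$.
\end{remark}

\begin{theorem}\label{thm:two}
For the IPLC setting with $N=2$ and $K>D$,
\[
\Phi_0+\rho\Delta\le\Phi\le\Phi_0+\tfrac12\lceil2\rho\rceil\Delta .
\]
In particular, if $D\mid 2K$, then
\[
C=\left(2-\Bigg(2\sum_{k=0}^{\lceil K/D\rceil-2}\binom{K/D-2}{k}\Bigg)^{-1}\right)^{-1}.
\]
For all $K\ge2D$, we have $\Phi^*\le\Phi<\Phi^*+1/2$.
\end{theorem}

The scheme, in Section~\ref{sec:two}, starts as in \cite{WHS}. One server is asked for a combination of $k$ disjoint groups of $D$ messages, and the others add the demand as one more group. A query with $g$ groups omits $R$ messages, and so it would reveal that these are not wanted. We correct this with a query pair in which the omitted messages do belong to the demand. If $2R\le D$, both queries of the pair can serve this purpose.

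\begin{theorem}\label{thm:many}
Consider the IPLC setting with $N\ge2$, $K>2D$, and $R\neq0$.
\begin{enumerate}
\item[(a)] If $R\mid D$, then $\Phi<N^{\lceil K/D\rceil-1}$, and also
\begin{equation}\label{eq:theta}
\Phi\le\Phi_0+\theta\Delta,\qquad\text{where }\theta=\frac12+\frac{(N-2)(g-1)}{2N(1+\rho)}.
\end{equation}
\item[(b)] For every $R\ne0$,
\begin{equation}\label{eq:asym}
\frac{\rho(1-\rho)}{Ng^2}\le\frac{\Phi-N^{K/D-1}}{(N-1)^g}\le(2N)^{3N}g^3 .
\end{equation}
\end{enumerate}
\end{theorem}

With more than two servers, the correcting queries leak information themselves and need further correction. In Section~\ref{sec:many} we end this process with a two-dimensional code when $R\mid D$. For general $R$, we add random combinations on $2D+R$ messages until that part of the query is nearly uniform. This takes $3(N-1)$ steps, independently of $D$.

\begin{corollary}\label{cor}
Let $N\ge2$ and $K>D$, and suppose that $R=0$ or $R\mid D$. The capacity equals \eqref{eq:old} if $R=0$ or $K<2D$, and it is strictly larger than \eqref{eq:old} otherwise.
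\end{corollary}

\begin{remark}\label{rem:asym}
Fix $N$. By \eqref{eq:asym}, and by Corollary~\ref{cor} when $R=0$, we have $\Phi=N^{\kappa-1}\bigl(1+O(\kappa^3(1-1/N)^\kappa)\bigr)$, with a constant that depends only on $N$. Since $C-(1-1/N)=(1-1/N)/(N\Phi-1)$,
\[
C-\left(1-\frac1N\right)=(1+o(1))\left(1-\frac1N\right)N^{-K/D}
\]
as $K/D\to\infty$, uniformly in $D$. Formula \eqref{eq:old} would give $N^{-\lceil K/D\rceil}$ in place of $N^{-K/D}$. For $R\neq0$, this is too small by the factor $N^{1-\rho}$.
\end{remark}

\section{Proof of Theorem~\ref{thm:conv}}\label{sec:conv}
Fix an IPLC protocol, and measure entropies in units of $B$. Put
\[
\alpha=\kappa-2,\qquad h=\lceil\alpha\rceil\ge0,\qquad w_k=\binom\alpha k,\qquad \Lambda=\sum_{k=0}^hw_k(N-1)^k=\frac{\Phi^*}{N}.
\]
Note that $w_k>0$ for $0\le k\le h$, and that $h+1\le g$.

\subsection{Two Preliminary Lemmas}
A \emph{transcript} is a value $\tau$ of $(W,V,Q_{[N]})$ that has positive probability. Its $n$th \emph{view} is $x_n=(n,Q_n)$. The transcript is independent of the messages. Whenever a transcript or a view is fixed, entropies are taken over the messages alone. A view $x$ determines the answer $A_x$ as a function of the messages. For $P\subseteq[K]$, let
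\[
d_x(P)=\frac1{N-1}-H(A_x\mid X_{[K]\setminus P}),\qquad e_x=d_x([K]).
\]
The function $d_x$ is nonincreasing and $d_x(\emptyset)=1/(N-1)$. The number $e_x$ may be negative.

For a fixed transcript, let $r=\sum_nH(A_n)-H(A_{[N]})\ge0$. Given $m\in[N]$, list the answers with $A_m$ first and the others in increasing order. Let $\iota_{m,n}\ge0$ be the mutual information between $A_n$ and the answers that precede it. Then $\iota_{m,m}=0$ and $\sum_n\iota_{m,n}=r$.

The case $J=\emptyset$ of the next lemma is the familiar step in the PIR converse of \cite{SJPIR}. The terms $\iota_{m,n}$ allow us to bound the joint entropy of the answers, and not just the sum of their entropies.

\begin{lemma}\label{lem:step}
Fix a transcript. If $i\in W$, $P\cap W=\emptyset$, $m\in[N]$, and $J\subseteq[N]$, then
\[
d_{x_m}(P)\ge\sum_{n\notin J}d_{x_n}(P+i)+\sum_{n\in J}(e_{x_n}+\iota_{m,n}).
\]
\end{lemma}
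\begin{proof}
Let $Y=X_{[K]\setminus(P+i)}$. Since $Y$ contains $X_{W\setminus\{i\}}$ and $v_i\ne0$, recoverability shows that $A_{[N]}$ and $Y$ determine $X_i$. Hence
\[
H(A_{[N]}\mid Y)=1+H(A_{[N]}\mid Y,X_i)\ge\frac N{N-1}-d_{x_m}(P).
\]
Expand the left side by the chain rule, in the order above. The term for $A_n$ is at most $H(A_n\mid Y)=\frac1{N-1}-d_{x_n}(P+i)$. It is also at most $H(A_n)-\iota_{m,n}=\frac1{N-1}-e_{x_n}-\iota_{m,n}$. Use the first bound for $n\notin J$ and the second for $n\in J$.
\end{proof}

\begin{lemma}\label{lem:pad}
To every sequence $W_1,\dots,W_t$ of $D$-subsets of $[K]$, with $0\le t\le g$, one can assign a set $S(W_1,\dots,W_t)\subseteq[K]$ of size $tD$ such that $S(W_1)=W_1$ and, for $t\ge2$,
\[
S(W_1,\dots,W_t)\supseteq S(W_1,\dots,W_{t-1})\cup S(W_2,\dots,W_t).
\]
\end{lemma}
\begin{proof}
We use induction on $t$. Both sets on the right contain $S(W_2,\dots,W_{t-1})$, so their union has at most $2(t-1)D-(t-2)D=tD\le K$ elements. Add the smallest unused indices until the size is $tD$.
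\end{proof}

\subsection{A Random Tree of Transcripts}
Draw a transcript $\tau_0$ from the protocol, and let $W_0$ be its support. Given $\tau_0$, draw $i_0$ uniformly from $W_0$ and, independently, $i_*$ uniformly from $[K]\setminus W_0$. By \eqref{eq:priv}, each of $i_0$ and $i_*$ is uniform on $[K]$ given any one query. Lemma~\ref{lem:step} with $P=J=\emptyset$ gives $\sum_nd_{x_n}(\{i_0\})\le1/(N-1)$. We can therefore fix a server $m_0$ whose view in $\tau_0$ satisfies
\begin{equation}\label{eq:root}
\E\, d_{x_{m_0}}(\{i_*\})=\E\, d_{x_{m_0}}(\{i_0\})\le\frac1{N(N-1)}.
\end{equation}

To bound the left side from below, we build a finite tree with alternating \emph{transcript nodes} and \emph{view nodes}.
\begin{itemize}
\item The root carries $\tau_0$ and has depth $0$. Its children are its $N$ views.
\item The children of any other transcript node are its $N-1$ views at the servers other than the server of its parent. A view node has the same depth as its parent.
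\item A view node $(n,Q)$ of depth $k<h$ has $K$ children of depth $k+1$. The child with \emph{mark} $i\in[K]$ carries a fresh transcript, drawn from the protocol conditioned on $Q_n=Q$ and $i\in W$. The view node also carries $K$ \emph{clocks} $\xi_1,\dots,\xi_K$, which are uniform on $[0,1]$ and independent of each other and of everything else.
\end{itemize}
The conditioning is well defined by \eqref{eq:priv}.

A transcript node of depth $k$ is specified by its marks $i_1,\dots,i_k$ and its \emph{route}, which is the list $n_1,\dots,n_k$ of servers on the path from the root. There are $\sigma_0=1$ routes of length $0$, and $\sigma_k=N(N-1)^{k-1}$ of length $k\ge1$. Let $\tau_0,\dots,\tau_k$ be the transcripts on the path and $W_0,\dots,W_k$ their supports. Let $\xi^j$ be the clocks of the view node between $\tau_{j-1}$ and $\tau_j$, and put $S_{j,k}=S(W_j,\dots,W_k)$. We call the node
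\begin{itemize}
\item \emph{admissible} if $i_*\notin S_{0,k}$ and $i_j\notin S_{j+1,k}$ for $0\le j<k$;
\item \emph{ordered} if, for $1\le j\le k$, the index $i_j$ has the smallest $\xi^j$-clock in $S_{j,k}$;
\item \emph{active} if it is both admissible and ordered.
\end{itemize}
A view node is active if its parent is. It is a \emph{leaf} if it is active and has no active child. The root is active. Since $S_{j,k}\subseteq S_{j,k+1}$, each of the three properties passes from a transcript node to the transcript nodes above it.

For a view node $x$ at server $n$, let $\iota_x$ be $\iota_{m,n}$ evaluated at its parent transcript. Here $m$ is the server through which that transcript was reached, and $m=m_0$ at the root.

\begin{lemma}\label{lem:tree}
Almost surely,
\begin{equation}\label{eq:tree}
d_{x_{m_0}}(\{i_*\})\ge\sum_{x\text{ an active view node}}e_x+\sum_{x\text{ a leaf}}\iota_x .
\end{equation}
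\end{lemma}
\begin{proof}
We attach a set to every node. The root gets $\{i_*,i_0\}$, and a view node $x$ inherits the set $P_x$ of its parent. The child of $x$ with mark $i$ gets $P_{x,i}+i$, where $P_{x,i}=P_x\cup\{l:\xi_l<\xi_i\}$ and $\xi$ denotes the clocks of $x$.

If this child is active and has depth $k$, then $P_{x,i}\cap W_k=\emptyset$. Indeed, admissibility gives $i_*,i_0\notin W_k$. For $1\le j<k$, we have $W_k\subseteq S_{j+1,k}\subseteq S_{j,k}\setminus\{i_j\}$. So every element of $W_k$ has a larger $\xi^j$-clock than $i_j$, and none was added at step $j$. Finally, $i=i_k$ has the smallest $\xi^k$-clock in $W_k$.

For a node $y$, let $F(y)$ be the part of the right side of \eqref{eq:tree} that comes from the subtree rooted at $y$. We show, by induction from the bottom, that $d_x(P_x)\ge F(x)$ for every active view node $x$ that is not a leaf. Let $y$ be an active child of $x$, with mark $i$. Apply Lemma~\ref{lem:step} to its transcript, with $P=P_{x,i}$, with $m$ the server of $x$, and with $J$ the set of servers of the children of $y$ that are leaves. The induction hypothesis for the other children of $y$ gives
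\[
d_x(P_{x,i})-d_x(P_{x,i}+i)\ge F(y).
\]
For an inactive child, the left side is nonnegative by monotonicity. Summed over $i$ in clock order, the left sides telescope to $d_x(P_x)-e_x$. This completes the induction. Applying Lemma~\ref{lem:step} in the same way at the root, with $P=\{i_*\}$, $i=i_0$, and $m=m_0$, gives \eqref{eq:tree}.
\end{proof}

\subsection{Converse Proof}
We next compute the expected contribution of each level. Define $\lambda_h=w_h$. If $h\ge1$, define also
\[
\lambda_{h-1}=w_{h-1}-w_h,\qquad \lambda_k=\binom{\alpha-1}{k-1}\quad(0\le k\le h-2).
\]

\begin{lemma}\label{lem:count}
Fix a route of length $k\le h$ and a bounded function $\varphi$ of a transcript. Summing over the $K^k$ transcript nodes with this route, we have
\begin{equation}\label{eq:active}
\E\sum\varphi(\tau_k)\,\mathbf 1\{\text{the node is active}\}=w_k\,\E\varphi(\tau_0).
\end{equation}
If $\varphi\ge0$ and these nodes have a child at server $n$, then
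\begin{equation}\label{eq:leaf}
\E\sum\varphi(\tau_k)\,\mathbf 1\{\text{the child at server $n$ is a leaf}\}\ge\lambda_k\,\E\varphi(\tau_0).
\end{equation}
\end{lemma}
\begin{proof}
Choose the marks $i_1,\dots,i_k$ independently and uniformly, so that each sum becomes $K^k$ times an expectation. Let $\pi$ be the law of $(\tau_0,i_0)$. Under $\pi$, the mark is uniform given $Q_n$. Also, given $Q_n$ and that the mark is $i$, the transcript has the law of the protocol conditioned on $Q_n$ and on $i\in W$. Thus $(\tau_j,i_j)$ is drawn from $\pi$ conditioned on agreeing with $\tau_{j-1}$ in the query of server $n_j$.

It follows that $(\tau_j,i_j)_{j\le k}$ is a Markov chain whose terms all have law $\pi$, and that consecutive terms are independent and identically distributed given their shared query. The chain therefore has the same description when read backwards. In particular, for $j<k$, the mark $i_j$ is uniform on $[K]$ given all later terms.

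Given the whole chain, $i_*\notin S_{0,k}$ has probability $(\kappa-1-k)/(\kappa-1)$. The set $S_{j+1,k}$ has size $(k-j)D$ and depends only on the terms after the $j$th. Removing the conditions on $i_*,i_0,\dots,i_{k-1}$ in this order, we obtain
\[
\Pr(\text{admissible}\mid\tau_k,i_k)=p_k:=\frac{\kappa-1-k}{\kappa-1}\prod_{s=1}^k\Big(1-\frac s\kappa\Big)=\frac{k!\,w_k}{\kappa^k}.
\]
Given everything except $\xi^1,\dots,\xi^k$, the node is ordered with probability $\prod_{j=1}^k|S_{j,k}|^{-1}=1/(k!D^k)$. Multiplying the two probabilities by $K^k$ proves \eqref{eq:active}. It also proves \eqref{eq:leaf} for $k=h$.

Now let $k<h$, and let $x$ be the child at server $n$. Call a child of $x$ a \emph{candidate} if it is admissible and its mark has the smallest clock of $x$ within its own support. Let $M$ be the number of candidates. Extend the chain through $x$ with a uniform mark $i_{k+1}$. Given $(\tau_k,i_k)$, the new node is admissible with probability $p_{k+1}$. To see this, remove the conditions on $i_*,i_0,\dots,i_{k-1}$ as before, and note that the remaining condition $i_k\notin W_{k+1}$ has probability $1-1/\kappa$ by \eqref{eq:priv}. Since admissibility of the new node implies that of the old one,
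\begin{equation}\label{eq:M}
\E[M\mid\tau_k,\text{ active}]=\frac KD\cdot\frac{p_{k+1}}{p_k}=\alpha-k .
\end{equation}

Condition on everything except $\xi^1,\dots,\xi^k$, which fixes the candidates, and on the depth-$k$ node being active. The numbers $t_j=\xi^j_{i_j}$ are then independent, and $t_j$ is distributed as the minimum of $(k-j+1)D$ uniform variables. Hence $z=\prod_{j=1}^k(1-t_j)^D$ has moments
\[
\E z^s=\prod_{l=1}^k\frac l{l+s}.
\]
For $k\ge1$ these are the moments of the minimum of $k$ uniform variables, so $z$ has that law. For $k=0$ we have $z=1$.

Condition also on $t_1,\dots,t_k$. The clocks $\xi^j_l$ with $l\notin S_{j,k}$ remain independent and uniform. A candidate is active exactly when, for each $j\in[k]$, the $D$ clocks $\xi_l^j$ with $l\in S_{j,k+1}\setminus S_{j,k}$ exceed $t_j$. This is an increasing event of probability $z$. Harris's inequality \cite{Harris} states that decreasing events determined by independent random variables are positively correlated. So $x$ is a leaf with probability at least $(1-z)^M\ge1-Mz$.

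Averaging the second bound and using \eqref{eq:M} gives
\[
\Pr(x\text{ is a leaf}\mid\tau_k,\text{ active})\ge1-\frac{\alpha-k}{k+1}=1-\frac{w_{k+1}}{w_k}.
\]
For $k\ge1$, averaging the first bound over $z$ gives $k/(k+M)$. By Jensen's inequality and \eqref{eq:M}, the same probability is therefore at least $k/\alpha=\binom{\alpha-1}{k-1}/w_k$. Together with \eqref{eq:active}, these two estimates prove \eqref{eq:leaf} for $k=h-1$ and for $1\le k\le h-2$, respectively. In the remaining case $\lambda_0=0$.
\end{proof}

We claim that
\begin{equation}\label{eq:sum}
\sum_{k=0}^h\sigma_k\lambda_k\ge\Lambda .
\end{equation}
For $h=0$ both sides are $1$. For $h\ge1$, put $b_k=\binom{\alpha-1}k$, so that $w_k=b_k+b_{k-1}$. Then $\lambda_h=b_{h-1}+b_h$ and $\lambda_{h-1}=b_{h-2}-b_h$, while $\Lambda=\sum_{k=1}^h\sigma_kb_{k-1}+(N-1)^hb_h$. The left side of \eqref{eq:sum} minus the right side is thus
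\[
\bigl(\sigma_h-\sigma_{h-1}-(N-1)^h\bigr)b_h .
\]
This equals $0$ if $h=1$, and $-(N-1)^{h-2}b_h$ if $h\ge2$. Since $h-1<\alpha\le h$, we have $b_h\le0$, and \eqref{eq:sum} follows.

Now take expectations in \eqref{eq:tree}. For each server $n$, exactly $(N-1)^k$ routes of length $k$ lead to transcript nodes with a child at $n$. By the identity \eqref{eq:active}, which holds for functions of either sign, the first sum has expectation $\Lambda\,\E\sum_ne_{x_n}$. By \eqref{eq:leaf}, each route of length $k$ contributes at least $\lambda_k\E r$ to the second sum. Combining this with \eqref{eq:root} and \eqref{eq:sum}, we get
\[
\frac1{N(N-1)}\ge\Lambda\,\E\Big[\sum_ne_{x_n}+r\Big]=\Lambda\left(\frac N{N-1}-H(A_{[N]}\mid Q_{[N]},W,V)\right).
\]
Therefore
\[
H(A_{[N]})\ge H(A_{[N]}\mid Q_{[N]},W,V)\ge1+\frac{1-1/\Phi^*}{N-1},
\]
which proves Theorem~\ref{thm:conv}.\hfill$\square$

\section{Proof of Theorem~\ref{thm:two}}\label{sec:two}
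The lower bound on $\Phi$ is Theorem~\ref{thm:conv}. We first describe a class of protocols for arbitrary $N$, which is used again in Section~\ref{sec:many}. Assume that $q\ge3$ and $(N-1)\mid T$.

\subsection{Balanced Pattern Protocols}
Split each message $X_i$ into $N-1$ equal subpackets $X_{i,s}$. A \emph{label} $L$ is an element of a finite set that specifies a $K\times(N-1)$ matrix $G(L)$ over $\F_q$. We regard $u$ as a column vector. A \emph{pattern} is a random tuple $(u;L_1,\dots,L_N)$ in which $u$ is a uniform vector of weight $D$ and
\begin{equation}\label{eq:add}
G(L_n)=G(L_1)+u\ell_n\qquad(2\le n\le N)
\end{equation}
for some basis $\ell_2,\dots,\ell_N$ of row vectors of $\F_q^{N-1}$. A finite list of patterns with nonnegative weights defines the following protocol.

\textbf{Step 1:} The user picks a pattern with probability proportional to its weight, and samples it conditioned on $u$ being the actual demand vector. The labels are sent to the servers in uniformly random order.

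\textbf{Step 2:} A server that receives $L$ returns $\sum_{i,s}G(L)_{i,s}X_{i,s}$. If $G(L)=0$, it returns nothing.

\textbf{Step 3:} The user subtracts the answer to $L_1$ from the other answers. By \eqref{eq:add}, the differences are $N-1$ independent combinations of the subpackets of $Z$, and they determine $Z$.

The \emph{load} of an index $i$ at a label $L$ is the weighted sum, over all patterns, of $\sum_n\Pr(L_n=L,\ i\in\supp u)$. A label is \emph{balanced} if all $K$ indices have the same load.

\begin{lemma}\label{lem:pattern}
Suppose that all labels are balanced, that the total weight is $\gamma$, and that some pattern of weight $1$ has $G(L_1)=0$. Then the protocol is an IPLC protocol, and $\Phi\le\gamma$.
\end{lemma}
\begin{proof}
The load equals $N\gamma\Pr(Q_n=L,\ i\in W)$. Hence the numbers $\Pr(i\in W\mid Q_n=L)$, $i\in[K]$, are equal. They sum to $D$, which gives \eqref{eq:priv}. The expected download is at most $B(N-1/\gamma)/(N-1)$ bits. The entropy $H(A_{[N]})$ exceeds this by at most $H(Q_{[N]})$, which does not depend on $T$. Let $T\to\infty$ and compare with \eqref{eq:Phi}.
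\end{proof}

Our labels fall into classes, and all patterns that produce a class produce it with the same distribution. When stating loads, we omit the common factor given by the probability of the label within its class.

A \emph{block} is a rank-one $K\times(N-1)$ matrix with exactly $D$ nonzero rows, whose indices form its support. A \emph{$k$-label} is an unordered set of $k$ blocks with disjoint supports, and its matrix is their sum. An index is \emph{covered} if it lies in one of these supports.

For $0\le k\le g-1$, the pattern $\mathcal U_k$ has weight $a_k$ and is defined as follows. The label $L_1$ is a uniform $k$-label, and $u$ is uniform among the vectors of weight $D$ supported on uncovered indices. For $n\ge2$, we put $L_n=L_1\cup\{u\ell_n\}$, where $\ell_2,\dots,\ell_N$ is a uniform basis. These patterns and weights adapt the PIR-SI scheme of \cite{WHS}, itself based on \cite{TSC}, to a coded demand.

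For $n\ge2$, the label $L_n$ is a uniform $(k+1)$-label, and given this label, $W$ is the support of a uniformly chosen block. So at a $k$-label with $1\le k\le g-1$, a covered index has load $(N-1)a_{k-1}/k$ and an uncovered index has load $a_k/(\kappa-k)$. These loads are equal. The $0$-label is balanced by symmetry. If $R=0$, the $g$-labels cover every index and are balanced as well, so
\begin{equation}\label{eq:R0}
\Phi\le\Phi_0=N^{\kappa-1}\qquad\text{if }R=0 .
\end{equation}

If $R\ne0$, we will add $g$-labels of total weight $\Delta$ (counting each occurrence in a pattern) with the following property.
\begin{itemize}
\item[($*$)] The label is uniform. Given the label, $W$ contains all $R$ uncovered indices, and it contains each covered index with probability $(D-R)/(gD)=(1-\rho)/g$.
\end{itemize}
This balances the $g$-labels, because
\begin{equation}\label{eq:top}
\frac{(N-1)a_{g-1}}g+\frac{(1-\rho)\Delta}g=\frac{(\kappa-\rho)\Delta}{g}=\Delta .
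\end{equation}

\subsection{Achievability Scheme for Two Servers}
Let $N=2$. By \eqref{eq:R0} we may assume that $R\ne0$. Matrices are now vectors, and we replace each label by its vector. Merging labels adds their loads, so it preserves balance. A uniform $k$-label becomes a uniform vector of weight $kD$.

We add one pattern. Given $u$ with support $W$, choose a uniform $R$-subset $I_1$ of $W$. If $2R\le D$, choose a uniform $R$-subset $I_2$ of $W\setminus I_1$; otherwise let $I_2=\emptyset$. Choose $G_1$ uniformly subject to the conditions that $G_1$ vanishes exactly on $I_1$ and that $G_2=G_1+u$ vanishes exactly on $I_2$. Such vectors exist because $q\ge3$.

The pattern is invariant under permuting and rescaling coordinates. Therefore $G_1$ has property ($*$), and so does $G_2$ when $2R\le D$. When $2R>D$, the vector $G_2$ has full support, and it is balanced by the same invariance. Give the pattern weight $\Delta/2$ if $2R\le D$, and weight $\Delta$ otherwise. By \eqref{eq:top}, all labels are balanced, and Lemma~\ref{lem:pattern} gives $\Phi\le\Phi_0+\frac12\lceil2\rho\rceil\Delta$.

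If $D\mid2K$, then $2\rho$ is an integer and the two bounds on $\Phi$ coincide. If $g\ge2$, then $\Delta=\prod_{s=1}^{g-2}\frac{s+\rho}{s+1}\le1$, so they differ by less than $1/2$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:many}}\label{sec:many}
Both schemes in this section use a pattern that raises the load on one block without creating a new class of labels. Consider a random label together with a designated block in it, with a joint law that is invariant under permutations of $[K]$. Suppose that the block is uniform given its support and the rest of the label.

To \emph{hold} the block, draw the label, and draw $u$ uniformly with the same support as the block. Let $\ell'_1,\dots,\ell'_N$ be the image, under a uniform invertible linear map, of $N$ fixed affinely independent nonzero vectors of $\F_q^{N-1}$. Such vectors exist because $q^{N-1}>N$. Form $L_n$ by replacing the block with $u\ell'_n$. This is a pattern, and each $L_n$ has the original law. With weight $y$, it adds load $Ny$ to each index of the block. If the block is chosen uniformly from $k$ disjoint blocks, it adds load $Ny/k$ to each of their indices.

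\subsection{Achievability Scheme for $R\mid D$}
Let $m=D/R+1\ge3$ and $q\ge m$, and fix distinct $\omega_1,\dots,\omega_m\in\F_q$. Draw a uniform $(g-1)$-label $L'$, and let $\Omega$ be the set of its $mR$ uncovered indices. Draw a uniform ordered partition of $\Omega$ into $R$-sets $I_1,\dots,I_m$, and independent uniform $\beta_i\in\F_q^\times$. For $s\in[m]$, define $c_s\in\F_q^K$ by
\begin{equation}\label{eq:c}
c_s(i)=\beta_i(\omega_t-\omega_s)\quad(i\in I_t),\qquad c_s(i)=0\quad(i\notin\Omega).
\end{equation}
The support of $c_s$ is the $D$-set $\Omega\setminus I_s$, and any two of these vectors span the same plane. This is the two-dimensional code used for partial interference alignment in \cite{EHS,EH}.

Draw distinct $s_0,s_1,s_2\in[m]$ uniformly, and put $u=c_{s_0}$. There are nonzero $\eta_1,\eta_2$, depending only on $s_0,s_1,s_2$, with $u=\eta_2c_{s_2}-\eta_1c_{s_1}$. For a uniform basis $\ell_2,\dots,\ell_N$, put
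\[
E_1=\eta_1c_{s_1}\ell_2,\qquad E_n=E_1+u\ell_n\quad(n\ge2).
\]
Then $E_1$ and $E_2=\eta_2c_{s_2}\ell_2$ are blocks. For $n=1,2$, let $L_n$ be the $g$-label $L'\cup\{E_n\}$. For $n\ge3$, let $L_n$ be the \emph{mixed label} $(L',c_1,\dots,c_m,E_n)$, with matrix $G(L')+E_n$. We add this pattern, with weight $\Delta/2$, to $\mathcal U_0,\dots,\mathcal U_{g-1}$.

For $n=1,2$, the label $L_n$ is uniform. Given $L_n$, the block $E_n$ is uniform among its $g$ blocks, and $I_{s_0}$ is a uniform $R$-subset of the support of $E_n$. Hence both labels have property ($*$), and the $g$-labels are balanced.

For $n\ge3$, condition on $L'$, the vectors $c_s$, and $s_0,s_1,s_2$. Then $E_n$ is uniform among the rank-two matrices whose columns lie in the plane spanned by the $c_s$. So $s_0$ is uniform given a mixed label, and each index of $\Omega$ has load $(N-2)\Delta/(2(1+\rho))$. To give the other indices the same load, we hold a uniformly chosen block of $L'$ in a mixed label, with weight $(g-1)(N-2)\Delta/(2N(1+\rho))$. All labels are now balanced, and the total weight is $\Phi_0+\theta\Delta$. This proves \eqref{eq:theta}.

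It remains to show that $\Phi<N^g$. For $g=2$ we have $\theta<1$, so the total weight is
\[
\gamma=1+(1+\rho)(N-1)+\theta(N-1)^2<N^2 .
\]
In this protocol each server receives the zero matrix with probability $1/(N\gamma)$. We now add $D$ messages at a time, much as one message is added in \cite{TSC}.

Suppose that we have a balanced pattern protocol for $K'$ messages, in which a server's label has law $\mu$. For $K'+D$ messages, use labels $(c,\ell,L)$ with matrix $c\ell+G(L)$. Here $c$ has weight $D$, the vector $\ell$ is zero or one of the $N-1$ standard basis vectors, and $L$ is an old label placed on the indices outside $\supp c$. There are two patterns.
\begin{itemize}
\item With probability $D/(K'+D)$, take $c=u$. All servers get the same $L\sim\mu$, and they get the $N$ values of $\ell$ in random order.
\item Otherwise, draw $c$ uniformly with support disjoint from that of $u$. All servers get the same uniform $\ell$, and their labels $L$ come from the old protocol with demand $u$.
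\end{itemize}
Both patterns satisfy \eqref{eq:add}. In both, a server sees independent $c$, $\ell$, and $L$, with $c$ and $\ell$ uniform and $L\sim\mu$. An index in $\supp c$ thus belongs to $W$ with posterior probability $D/(K'+D)$. For any other index this probability is $\frac{K'}{K'+D}\cdot\frac D{K'}$, which is the same. The new protocol is therefore private, and the probability of the zero matrix has been divided by $N$.

Start from $K'=2D+R$ and apply this step $g-2$ times. The download count in Lemma~\ref{lem:pattern} gives $\Phi\le N^{g-2}\gamma<N^g$, which completes part (a).

\begin{proof}[Proof of Corollary~\ref{cor}]
If $R=0$, combine Theorem~\ref{thm:conv} with \eqref{eq:R0}. If $K<2D$ and $R\mid D$, Theorem~\ref{thm:conv} gives $\Phi\ge N$. For the reverse inequality we follow \cite{EH}. The user reveals the vectors \eqref{eq:c} with $\Omega=[K]$ and with the demand at a uniform position $s_0$, and then retrieves it by the scheme of \cite{SJPC} with $J=2$. All other cases are covered by part (a).
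\end{proof}

\subsection{Achievability Scheme for Arbitrary $R$}
Draw a uniform $(g-2)$-label $L'$, and let $\Omega$ be the set of its $2D+R$ uncovered indices. Put $t^*=3(N-1)$. Draw $D$-subsets $W_1,\dots,W_{t^*}$ of $\Omega$ as follows.
\begin{itemize}
\item The set $W_1$ is uniform.
\item If $t\ge2$ and $3\nmid t$, then $W_t$ is a uniform $D$-subset of $\Omega\setminus W_{t-1}$.
\item If $3\mid t$, then $W_t$ consists of the $R$ elements of $\Omega\setminus(W_{t-2}\cup W_{t-1})$ and a uniform $(D-R)$-subset of $W_{t-2}$.
\end{itemize}
Each triple $W_{3s-2},W_{3s-1},W_{3s}$ covers $\Omega$. Let $E_1,\dots,E_{t^*}$ be independent uniform blocks with these supports. The label $(L',E_1,\dots,E_t)$, with matrix $G(L')+E_1+\dots+E_t$, is called a \emph{$t$-chain}. A $0$-chain is just the label $L'$.

For $1\le t\le t^*$, define a pattern $\mathcal C_t$. Its label $L_1$ is the $(t-1)$-chain, and $u$ is uniform with support $W_t$. For $n\ge2$, the label $L_n$ is the $t$-chain obtained by appending $u\ell_n$, where $\ell_2,\dots,\ell_N$ is a uniform basis. Let $\gamma_t$ be the weight of $\mathcal C_t$, and put $\mu_t=(N-1)\gamma_t$.

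We use $\mathcal U_0,\dots,\mathcal U_{g-3}$ and set $\gamma_1=a_{g-2}$. The pair $(u,L_1)$ has the same law in $\mathcal C_1$ as in $\mathcal U_{g-2}$, so all $k$-labels with $k\le g-2$ are balanced.

\emph{Intermediate chains.} Let $1\le t<t^*$. At a $t$-chain, $\mathcal C_t$ puts load $\mu_t$ on each index of $W_t$. We raise all other loads to $\mu_t$.
\begin{itemize}
\item If $3\nmid t+1$, set $\gamma_{t+1}=(1+\rho)\mu_t$. Then $\mathcal C_{t+1}$ puts load $\mu_t$ on each of the $D+R$ indices of $\Omega\setminus W_t$.
\item If $3\mid t+1$, set $\gamma_{t+1}=\mu_t$. Then $\mathcal C_{t+1}$ puts load $\mu_t$ on $\Omega\setminus(W_{t-1}\cup W_t)$ and load $(1-\rho)\mu_t$ on $W_{t-1}$. We hold $E_{t-1}$ with weight $\rho\mu_t/N$ to supply the difference.
\item In both cases, if $g>2$, we hold a uniformly chosen block of $L'$ with weight $(g-2)\mu_t/N$.
\end{itemize}

\emph{Final chains.} In $\mathcal C_{t^*}$, replace each $t^*$-chain by the label $(L',E)$, where $E=E_1+\dots+E_{t^*}$. Its matrix is unchanged. Given $L'$, the support $W=W_{t^*}$ is a uniform $D$-subset of $\Omega$. Let $\nu_{\Omega,W}$ be the law of $E$ given $L'$ and $W$. It depends on $L'$ only through $\Omega$.

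We claim that, as $q\to\infty$ with $N,K,D$ fixed, the total variation distance between $\nu_{\Omega,W}$ and the uniform law on matrices supported on the rows in $\Omega$ tends to $0$. Write $E_t=u^{(t)}\ell^{(t)}$, where $u^{(t)}$ is uniform with support $W_t$ and $\ell^{(t)}$ is a uniform nonzero vector. With probability tending to $1$, every $N-1$ of the vectors $\ell^{(t)}$ form a basis. Given such vectors and all the supports, the rows of $E$ are independent. Each index of $\Omega$ lies in at least $N-1$ supports. Its row is therefore a combination of at least $N-1$ of the $\ell^{(t)}$, with independent coefficients uniform on $\F_q^\times$. Such a row is within distance $(N-1)/q$ of uniform, which proves the claim.

Put $\nu_\Omega(E)=\min_W\nu_{\Omega,W}(E)$, and denote its total mass by $1-\varepsilon$. By symmetry $\varepsilon$ does not depend on $\Omega$. It is at most the sum over $W$ of the distances just considered, so $\varepsilon\to0$. The user keeps each label $(L',E)$ with probability $\nu_\Omega(E)/\nu_{\Omega,W}(E)$. Otherwise the label is replaced by a special label $\bot$, which asks for all $K$ messages. Recoverability is preserved, and the expected download grows by at most $NK\varepsilon B$.

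The replacement has probability $\varepsilon$ for every $(\Omega,W)$, so $\bot$ is balanced. Given a kept label, $W$ is exactly uniform among the $D$-subsets of $\Omega$. Each index of $\Omega$ thus has load $\mu'=(1-\varepsilon)\mu_{t^*}/(2+\rho)$. If $g>2$, we hold a uniformly chosen block of $L'$ in a kept label, with weight $(g-2)\mu'/N$. Every label is now balanced.

\emph{Total weight.} The patterns added to balance stage $t$ have total weight at most $2\mu_t+(g-2)\mu_t=g\mu_t$. Moreover, $\mu_1=(N-1)a_{g-2}$ and $\mu_{t+1}\le2(N-1)\mu_t$, so $\sum_t\mu_t\le(2N-2)^{t^*}a_{g-2}$. We apply the proof of Lemma~\ref{lem:pattern} and let $q\to\infty$, which removes the cost of $\bot$. This gives
\[
\Phi\le\sum_{k=0}^{g-2}a_k+(2N)^{3N}g\,a_{g-2}.
\]
The sum is a Taylor polynomial of $(1+x)^{\kappa-1}$, evaluated at $x=N-1$. The Lagrange remainder is positive because $\binom{\kappa-1}{g-1}>0$, so the sum is at most $N^{\kappa-1}$. Finally, $a_{g-2}\le\binom g2(N-1)^{g-2}\le g^2(N-1)^g$. This proves the upper bound in \eqref{eq:asym}.

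\subsection{Converse Proof}
Since $R\neq0$, we have $\lceil\kappa\rceil-2=g-1$. Taylor's theorem for $(1+x)^{\kappa-2}$ gives, for some $\zeta\in(1,N)$,
\[
N^{\kappa-2}=\frac{\Phi^*}N+\binom{\kappa-2}g(N-1)^g\zeta^{\rho-2}.
\]
Here $\zeta^{\rho-2}\ge N^{-2}$, and
\[
-\binom{\kappa-2}g=\frac{\rho(1-\rho)}{g!}\prod_{s=1}^{g-2}(s+\rho)\ge\frac{\rho(1-\rho)}{g^2}.
\]
Thus $\Phi^*-N^{\kappa-1}\ge\rho(1-\rho)(N-1)^g/(Ng^2)$, and Theorem~\ref{thm:conv} gives the lower bound in \eqref{eq:asym}.\hfill$\square$

\section{Examples}
The first example illustrates Theorem~\ref{thm:two}. The second shows that Theorem~\ref{thm:conv} can also be tight for three servers when $K>2D$ and $R\ne0$.

\begin{example}
Let $(N,K,D)=(2,5,2)$. Since $2R=D$, the two-server scheme works even over $\F_2$. For the demand $X_1+X_2$, the user picks a row of Table~\ref{tab:1} and sends its two queries in random order. The sum of the answers is the demand.

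\begin{table}[ht]
\centering
\caption{Queries for Example 1. The set $\{i,j\}$ is a uniform $2$-subset of $\{3,4,5\}$.}\label{tab:1}
\begin{tabular}{|c|c|c|}
\hline
Probability & One server & The other server\\\hline
$1/3$ & nothing & $X_1+X_2$\\
$1/2$ & $X_i+X_j$ & $X_1+X_2+X_i+X_j$\\
$1/6$ & $X_1+X_3+X_4+X_5$ & $X_2+X_3+X_4+X_5$\\\hline
\end{tabular}
\end{table}

A requested sum of two messages is the demand with probability $\frac{1/3}{1/3+1/2}=\frac25$, and it is otherwise disjoint from the demand. For a requested sum of four messages, the missing index is in $W$ with probability $\frac{2/6}{2/6+1/2}=\frac25$. In both cases the remaining indices also have probability $2/5$, by symmetry and because the five probabilities sum to $2$. The expected download is $5B/3$. Since $\Phi^*=3$, the capacity is $3/5$, whereas \eqref{eq:old} gives $4/7$.
\end{example}

\begin{example}
Let $(N,K,D)=(3,7,2)$ and $q=3$. The labels are $7\times2$ matrices. The \emph{type} of a matrix lists the sizes of its classes of mutually parallel nonzero rows. Consider the group generated by row permutations, row scalings, and right multiplication by invertible matrices. Any three distinct directions in $\F_3^2$ can be mapped to any other three. So this group acts transitively on the matrices of each type with at most three classes.

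Each pattern in Table~\ref{tab:2} is one configuration satisfying \eqref{eq:add}, moved by a uniform group element. In the first six patterns, $W$ indexes two zero rows of $L_1$, and $\ell_2,\ell_3$ are two different directions chosen to give the listed types. This is possible because $\F_3^2$ has four directions.

In the last two patterns, fix a basis $p,p'$, and take $u=(1,1)$ on $W$, $\ell_2=-p$, and $\ell_3=p'$. The rows of $L_1,L_2,L_3$ on $W$ are $(0,p)$, $(-p,0)$, and $(p',p+p')$. The five common rows are $(p,p,p,p',p')$ in the seventh pattern and $(p,p',p',p+p',p+p')$ in the eighth.

\begin{table}[ht]
\centering
\caption{Patterns (left) and loads, summed over each type (right), for Example 2.}\label{tab:2}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|ccc|}
\hline
Weight & $L_1$ & $L_2$ & $L_3$\\\hline
$1$ & $()$ & $(2)$ & $(2)$\\
$8/7$ & $(2)$ & $(4)$ & $(2,2)$\\
$27/7$ & $(2)$ & $(2,2)$ & $(2,2)$\\
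$6/7$ & $(4)$ & $(4,2)$ & $(4,2)$\\
$9/7$ & $(2,2)$ & $(4,2)$ & $(4,2)$\\
$75/14$ & $(2,2)$ & $(2,2,2)$ & $(2,2,2)$\\
$6/7$ & $(4,2)$ & $(4,2)$ & $(3,3,1)$\\
$15/7$ & $(2,2,2)$ & $(2,2,2)$ & $(3,3,1)$\\\hline
\end{tabular}
\quad
\begin{tabular}{|c|c|c|}
\hline
Type & Zero row & Nonzero row, by decreasing class size\\\hline
$(2)$ & $5\cdot\frac25$ & $2$\\
$(4)$ & $\frac67\cdot\frac23$ & $\frac87\cdot\frac12$\\
$(2,2)$ & $\frac{93}{14}\cdot\frac23$ & $\frac{62}7\cdot\frac12$\\
$(4,2)$ & $\frac{12}7$ & $\frac{18}7\cdot\frac12+\frac{12}7\cdot\frac14$;\quad $\frac{12}7$\\
$(2,2,2)$ & $\frac{30}7$ & $\frac{75}7\cdot\frac13+\frac{30}7\cdot\frac16$\\
$(3,3,1)$ & none & $(\frac67+\frac{30}7)\cdot\frac16$;\quad $\frac67$\\\hline
\end{tabular}
\end{table}

By invariance, the load of an index depends only on the type of the label, on whether its row is zero, and on the size of its class. The entries in each row of the load table are equal, and the zero matrix is balanced by symmetry. Hence all labels are balanced. The total weight is $33/2$, and
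\[
\Phi^*=3\left(1+\tfrac32\cdot2+\tfrac38\cdot4\right)=\tfrac{33}2 .
\]
By Lemma~\ref{lem:pattern} and Theorem~\ref{thm:conv}, the capacity is $66/97$, whereas \eqref{eq:old} gives $27/40$.
\end{example}

\end{document}
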